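# A nearly tight lower bound for primal–dual Newton algorithms without a neighborhood of the central path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye and Anstreicher showed that the choice of step lengths and centering parameters alone can give the primal–dual Newton method fast local convergence, while retaining an $O(\sqrt n\,\ln(1/\varepsilon))$ bound for reducing the gap by a factor $\varepsilon$. We show that no such choice improves the global bound by more than a factor of order $\sqrt{\log n}$, as long as $\ln(1/\varepsilon)=O(\sqrt{n/\log n})$. We construct an explicit self-dual linear program on which, from a central starting point, every sequence of strictly feasible Newton steps needs
$$\Omega\big(\min\{\sqrt{n/\log n}\,\ln(1/\varepsilon),\ n/\log n\}\big)$$
steps. The centering parameters are arbitrary nonnegative numbers. The step lengths, common to the primal and dual variables, are arbitrary up to a fixed bound. The iterates need not stay in any neighborhood of the central path or reduce any potential function.

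*Key words:* Linear programming, linear complementarity problem, primal–dual algorithm, iteration complexity, lower bound.

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for a pair with
$$s=Mx+q,\qquad (x,s)\ge 0,\qquad x^{\rm T}s=0 .$$
When $M$ is skew-symmetric, this is the self-dual linear program (LP) of minimizing $q^{\rm T}x$ over the same feasible set. A pair is *strictly feasible* if $s=Mx+q$ and $(x,s)>0$. We write $g=x^{\rm T}s$ for its gap, $\mu=g/n$, $X={\rm diag}(x)$, $S={\rm diag}(s)$, and $e$ for the all-ones vector.

The primal–dual Newton step of Kojima, Mizuno and Yoshise [9], with centering parameter $\gamma$ and step length $\theta$, is
$$Xd_s+Sd_x=\gamma\mu e-Xs,\qquad d_s=Md_x,\qquad (x^+,s^+)=(x,s)+\theta(d_x,d_s).\tag{1}$$
Short-step and long-step path following, the predictor–corrector algorithm [11], primal–dual affine scaling [12] and primal–dual potential reduction [10] are all rules for choosing the pairs $(\gamma_k,\theta_k)$. We study arbitrary sequences of steps (1), subject to two conditions:

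(A1) Every iterate is strictly feasible.

(A2) $\gamma_k\ge0$ and $0\le\theta_k\le2$ for all $k$.

The usual range for both parameters is $[0,1]$. The number 2 can be replaced by any constant, at the cost of a constant factor in our bound.

Ye and Anstreicher [18] showed how much the choice of parameters can achieve locally. For a monotone LCP with a strictly complementary solution, they proved that the predictor–corrector algorithm converges quadratically. They then obtained Q-order two per linear system by eventually omitting the corrector. The global bound for these algorithms is nevertheless $O(\sqrt n\,\ln(1/\varepsilon))$, the same as for short steps. This leaves the question whether some better rule, perhaps one that goes far from the central path, is globally faster.

Lower bounds for Karmarkar's algorithm were given by Anstreicher [5] and Powell [15]. For primal–dual algorithms, the earlier lower bounds that grow with $n$ use, to our knowledge, at least one of the following assumptions:

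(A3) The iterates, or the segments joining them, stay in a prescribed neighborhood of a central path.

(A4) The parameters follow a particular rule.

The principal results are these:

- $\Omega(n^{1/3})$ steps for a constant-factor reduction of the gap, for affine scaling and for several algorithms confined to neighborhoods, including wide ones (Todd [16], Todd and Ye [17]).
- Nearly $\sqrt n$ steps on redundant Klee–Minty cubes, for methods that follow the central path closely (Deza, Nematollahi and Terlaky [7]). For a variant of the predictor–corrector algorithm, Mut and Terlaky [14] obtain $n^{1/2-\delta}$ steps, for any $\delta>0$, already for a constant-factor reduction.
- Exponentially many steps, at extremely high accuracy, for trajectories in a wide neighborhood (Allamigeon et al. [2, 4]; see also [3]).

The bounds in the last two items measure how much the central path bends. An argument of this kind needs (A3), since the segment from the starting point to a solution is always feasible.

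In this paper we remove both (A3) and (A4). For each $n\ge5$ we give one LP and one central starting point such that every sequence satisfying (A1) and (A2) needs at least
$$\min\left\{\frac1{31}\sqrt{\frac nm}\,\ln\frac1\varepsilon,\ \frac{n}{200\,m}\right\},\qquad m<\log_2n+4,\tag{2}$$
steps to reduce the gap by the factor $\varepsilon$. The parameters may be chosen with full knowledge of the problem and its solution, and the iterates may come arbitrarily close to the boundary. Thus the exponent of $n$ for the best possible rule is $\frac12$. The result extends to weighted centering with bounded weights that change at every step. We also prove an $\Omega((n/\log n)^{1/3})$ bound for halving the gap with arbitrary directions, provided that no step increases the gap or raises a linearized product $x_js_j$ by more than $O(\mu)$.

Our starting point is the example in Proposition 5.1 of [18], namely $n=1$ and $s=x$ (see Monteiro and Wright [13] for the general theory of such degenerate problems). Any two feasible points of this example satisfy
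$$xs^++sx^+=2\sqrt{gg^+}.\tag{3}$$
Together with (1), this gives $g^+\ge g/4$ for all $\gamma\ge0$ and $0\le\theta\le1$, with no reference to a neighborhood. An LP always has a strictly complementary solution, and it obeys a different law. If $M$ is skew-symmetric, then $(x^+-x)^{\rm T}(s^+-s)=0$, so
$$x^{\rm T}s^++s^{\rm T}x^+=g+g^+.\tag{4}$$

We construct an LP whose variables are arranged in blocks, so that every tail of the sequence of blocks obeys an approximate form of (3). The difference $(\sqrt g-\sqrt{g^+})^2$ between (4) and (3) must then be paid, at each step, out of the products $x_js_j$ in the leading blocks. These products can be replenished only at an average rate of $O(\mu\log n)$ per step, and this yields (2). The blocks are a hyperbolic analogue of the folding construction by which Ben-Tal and Nemirovski [6] approximate a disk. Polygonal approximations of a disk were used for other lower bounds in [8, 15].

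Section 2 describes the class of steps and the LP. Section 3 proves the inequality that takes the place of (3). The lower bounds are derived in Section 4, and Section 5 discusses their sharpness and limits.

## 2. The algorithms and the problem

From now on $M$ is skew-symmetric, so the gap $g=q^{\rm T}x$ is linear on the feasible set. We need only one property of the Newton step.

**Definition.** Let $K\ge1$. A step between strictly feasible points $(x,s)$ and $(x^+,s^+)$ is *$K$-admissible* if, for some $\tau\in[0,1]$,
$$\frac{Xs^++Sx^+}{g+g^+}\ \le\ (1-\tau)\frac{Xs}{g}+\tau\frac Kn\,e .\tag{5}$$

**Lemma 2.1.** *Replace $\gamma\mu e$ in (1) by $\gamma\mu c$, where $e^{\rm T}c=n$ and $c\le\bar c\,e$. If $\gamma\ge0$, $0\le\theta\le\bar\theta$, and both points are strictly feasible, then the step is $K$-admissible with $K=\bar c\,\max\{1,\bar\theta-1\}$. In particular, steps (1) satisfying (A1) and (A2) are 1-admissible.*

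**Proof.** We have $Xs^++Sx^+=(2-\theta)Xs+\theta\gamma\mu c$. Summing the components and using (4) gives $2-\theta+\theta\gamma=1+g^+/g>1$. The left side of (5) therefore equals
$$(1-\tau')\frac{Xs}g+\tau'\frac cn,\qquad\text{where}\quad \tau'=\frac{\theta\gamma}{2-\theta+\theta\gamma}=1+\frac{\theta-2}{1+g^+/g}.$$
If $\theta\le2$, then $0\le\tau'\le1$, and we take $\tau=\tau'$. If $\theta>2$, then $1<\tau'<\theta-1$, and we take $\tau=1$. $\square$

**Lemma 2.2.** *An initial part of a $K$-admissible step is $K$-admissible.*

**Proof.** Stop at the fraction $\xi\in[0,1]$ of the step. The numerator on the left of (5) becomes $(1-\xi)\,2Xs+\xi(Xs^++Sx^+)$, and the denominator becomes $(1-\xi)\,2g+\xi(g+g^+)$. The new quotient is a convex combination of $Xs/g$ and the old quotient. Hence (5) holds with a possibly smaller $\tau$. $\square$

We now define the problem. Let $n\ge5$, $p=\lceil\frac12\log_2n\rceil$ and $m=2p+2$, so that $6\le m<\log_2n+4$. Let $\lambda_1,\lambda_2,\dots$ be the sequence of period $m$ whose first $m$ terms are
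$$2^{2^p},\ 2^{2^{p-1}},\ \dots,\ 2^{2^1},\quad 1+2^0,\ 1+2^{-1},\ \dots,\ 1+2^{-p},\quad 1 .$$
Since $2^p\ge\sqrt n$, these numbers satisfy
$$\lambda_1^2\ge4^{\sqrt n},\qquad \lambda_{j-1}\le\lambda_j^2\quad(2\le j\le m-1),\qquad \lambda_{m-1}+\lambda_{m-1}^{-1}\le2+\frac1n .\tag{6}$$

Introduce auxiliary variables $a_j,b_j$ for $0\le j\le n-1$. Impose $a_0=1$ and, for $1\le j\le n-1$,
$$s_j=x_j+b_{j-1}-a_{j-1},\qquad a_j=\frac{b_{j-1}+x_j}{\lambda_j},\qquad b_j=\lambda_j(a_{j-1}-x_j).\tag{7}$$
Finally, impose $(x_n,s_n)=(a_{n-1},b_{n-1})$ if $n$ is even, and $(x_n,s_n)=(b_{n-1},a_{n-1})$ if $n$ is odd. We call the resulting complementarity problem $P_n$.

It is convenient to put $t_j=a_{j-1}-x_j$. Then (7) reads
$$x_j=a_{j-1}-t_j,\quad s_j=b_{j-1}-t_j,\quad a_j=\frac{a_{j-1}+b_{j-1}-t_j}{\lambda_j},\quad b_j=\lambda_jt_j.\tag{8}$$

**Lemma 2.3.** (i) *Eliminating the auxiliary variables from $P_n$ gives a system $s=Mx+q$ with rational data and skew-symmetric $M$.*

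(ii) *For any two solutions of this system and $0\le j\le n-1$,*
$$a_jb_j=\sum_{l>j}x_ls_l,\qquad a_jb_j^++a_j^+b_j=\sum_{l>j}(x_ls_l^++x_l^+s_l).\tag{9}$$
*In particular, $g=b_0$.*

(iii) *At a strictly feasible point, all $a_j$ and $b_j$ are positive, and $0<t_j<\min\{a_{j-1},b_{j-1}\}$.*

(iv) *There is a strictly feasible point with $Xs=e/n$.*

**Proof.** Fix $x_1,\dots,x_{n-1}$ and regard (7) as a recursion with the unknown initial value $b_0$. This unknown has a positive coefficient in $a_j$ for odd $j$, and in $b_j$ for even $j$. Hence $x_n$ determines $b_0$ uniquely, and $s$ is an affine function of $x$ with rational coefficients.

Equations (7) give
$$a_jb_j=(b_{j-1}+x_j)(a_{j-1}-x_j)=a_{j-1}b_{j-1}-x_js_j .$$
This is an identity between quadratic forms in $(a_{j-1},b_{j-1},x_j)$, so its polarized form holds as well. Summing both identities proves (9). Thus $x^{\rm T}(Mx+q)=b_0$ is affine in $x$, which forces $M+M^{\rm T}=0$. This proves (i) and (ii).

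For (iii), argue backward from $a_{n-1},b_{n-1}>0$. If $b_j>0$, then $t_j>0$, and both $a_{j-1}=t_j+x_j$ and $b_{j-1}=t_j+s_j$ exceed $t_j$.

For (iv), start from $a_0=b_0=1$. If $a_{j-1},b_{j-1}$ are positive with product $(n-j+1)/n>1/n$, there is a $t_j\in(0,\min\{a_{j-1},b_{j-1}\})$ with $(a_{j-1}-t_j)(b_{j-1}-t_j)=1/n$. Then $a_j,b_j$ are positive with product $(n-j)/n$. At the end, $x_ns_n=1/n$. $\square$

The results for $P_n$ also apply to LP in standard form. Consider
$$\min\{q^{\rm T}x:\ s-Mx=q,\ (x,s)\ge0\},$$
which has $2n$ variables. Its dual slack vectors are the nonnegative vectors $(Mx'+q,\,x')$. When $x'=x$, the duality gap is $2g$, and two copies of the solution of (1) solve the primal–dual Newton equations of this LP. That solution is unique, so a common step length preserves $x'=x$.

## 3. Technical results

Call the indices $(i-1)m+1,\dots,im$ the $i$th *block*. We use only blocks with $im\le n-1$. The first lemma shows that each stage of (8) brings an upper bound on $a_j+b_j$ closer to twice an upper bound on $\sqrt{a_jb_j}$.

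**Lemma 3.1.** *At a strictly feasible point of $P_n$, suppose that for some $\rho>0$,*
$$a_{j-1}b_{j-1}\le\rho^2\quad\text{and}\quad a_{j-1}+b_{j-1}\le(\lambda_j^2+\lambda_j^{-2})\rho .$$
*Then $a_j+b_j\le(\lambda_j+\lambda_j^{-1})\rho$.*

**Proof.** Write $a,b,\lambda$ for $a_{j-1},b_{j-1},\lambda_j$, and let $y=\min\{a,b\}/\rho\in(0,1]$. By (8), Lemma 2.3(iii) and $\lambda\ge1$,
$$a_j+b_j\le\frac{a+b}\lambda+(\lambda-\lambda^{-1})\,y\rho .$$
Suppose that $y\ge\lambda^{-2}$. Since $a+b\le(y+y^{-1})\rho$, the right side is at most $(\lambda y+(\lambda y)^{-1})\rho$. The claim follows because $\lambda^{-1}\le\lambda y\le\lambda$.

If $y<\lambda^{-2}$, the second hypothesis bounds the right side by
$$(\lambda+\lambda^{-3})\rho+(\lambda^{-1}-\lambda^{-3})\rho=(\lambda+\lambda^{-1})\rho.\qquad\square$$

For a strictly feasible point, let
$$u_i=\frac1g\sum_{j\le im}x_js_j$$
be the share of the gap carried by the first $i$ blocks. Thus $0=u_0\le u_1\le\dots\le1$.

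**Lemma 3.2.** *At a strictly feasible point of $P_n$ with $|\ln g|\le2\sqrt n$, every block $i$ satisfies*
$$a_{im}>b_{im}\qquad\text{and}\qquad a_{im}+b_{im}\le\Big(2+\frac1n\Big)\sqrt{g\Big(1-u_{i-1}+\frac1n\Big)}.$$

**Proof.** We use induction on $i$. Let $\rho=\sqrt{g(1-u_{i-1}+1/n)}$. By (9), $a_jb_j\le\rho^2$ for all $j\ge(i-1)m$.

We first bound the sum entering the block. If $i=1$, then $\rho\ge\sqrt g$, and
$$a_0+b_0=1+g\le2\exp(\sqrt n)\sqrt g\le4^{\sqrt n}\rho .$$
If $i>1$, the induction hypothesis and $\rho\ge\sqrt{g/n}$ give
$$a_{(i-1)m}+b_{(i-1)m}\le3\sqrt g\le3\sqrt n\,\rho\le4^{\sqrt n}\rho .$$

The function $\lambda+\lambda^{-1}$ increases for $\lambda\ge1$. By (6), we may therefore apply Lemma 3.1 successively to the first $m-1$ indices of the block. It yields $a_{im-1}+b_{im-1}\le(2+1/n)\rho$. Finally $\lambda_{im}=1$, so (8) gives
$$a_{im}+b_{im}=a_{im-1}+b_{im-1},\qquad a_{im}-b_{im}=x_{im}+s_{im}>0.\qquad\square$$

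For two strictly feasible points, define
$$v_i=\frac1{g+g^+}\sum_{j\le im}(x_js_j^++x_j^+s_j),\qquad \eta=\frac{g+g^+}{2\sqrt{gg^+}}-1 .$$
By (4), $0\le v_1\le v_2\le\dots\le1$. Also,
$$\eta=\cosh\Big(\frac12\ln\frac{g^+}g\Big)-1\ \ge\ \frac18\Big(\ln\frac{g^+}g\Big)^2.\tag{10}$$

The next theorem is our substitute for (3). It concerns arbitrary pairs of points and involves no algorithm.

**Theorem 3.3.** *Let $(x,s)$ and $(x^+,s^+)$ be strictly feasible for $P_n$, with $|\ln g|\le2\sqrt n$ and $|\ln g^+|\le2\sqrt n$. Then, for every block $i$,*
$$u_{i-1}+u_{i-1}^++2\eta(1-v_i)\le2v_i+\frac6n.\tag{11}$$

**Proof.** Omit the subscript $im$ on $a$ and $b$. By (4), (9) and the first assertion of Lemma 3.2,
$$\begin{aligned}(g+g^+)(1-v_i)&=ab^++a^+b\\&=\tfrac12(a+b)(a^++b^+)-\tfrac12(a-b)(a^+-b^+)\\&\le\tfrac12(a+b)(a^++b^+).\end{aligned}$$
Divide by $2\sqrt{gg^+}$. The second assertion of Lemma 3.2 and the arithmetic–geometric mean inequality give
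$$\begin{aligned}(1+\eta)(1-v_i)&\le\Big(1+\frac1{2n}\Big)^2\Big(1-\frac{u_{i-1}+u_{i-1}^+}2+\frac1n\Big)\\&\le1-\frac{u_{i-1}+u_{i-1}^+}2+\frac3n .\end{aligned}$$
Rearranging proves (11). $\square$

Near the boundary, one Newton step can increase an individual product $x_js_j$ enormously. We therefore make no attempt to control the products separately, and work with the sums
$$U_J=u_0+u_1+\dots+u_J .$$
For $K\ge1$, put
$$\alpha=Km/n,$$
so that $\alpha\ge6/n$. Summing (11) over $i=1,\dots,J+1$ gives
$$U_J^++2\eta\sum_{i=1}^{J+1}(1-v_i)\ \le\ 2\sum_{i=1}^{J+1}v_i-U_J+\alpha(J+1).\tag{12}$$

**Lemma 3.4.** *Under the hypotheses of Theorem 3.3, suppose that the step satisfies (5), and let $\sigma=\tau/2$. Let $J\ge0$ and $(J+3)m\le n-1$. If the mean of $v_1,\dots,v_{J+1}$ is at most $\frac12$, then*
$$U_J^++\eta J\le(1-\sigma)U_{J+3}+2\sigma\alpha(J+3)^2+\alpha(J+3).$$

**Proof.** Summing the first $im$ components of (5) gives
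$$v_i\le(1-\tau)u_i+\tau\alpha i.\tag{13}$$
Consequently,
$$2\sum_{i=1}^{J+1}v_i-U_J\le(1-2\tau)U_{J+1}+u_{J+1}+\tau\alpha(J+1)(J+2).$$
Since $\sigma\le\frac12$ and the $u_i$ are nondecreasing,
$$(1-2\tau)U_{J+1}+u_{J+1}\le(1-\sigma)(U_{J+1}+2u_{J+1})\le(1-\sigma)U_{J+3}.$$
Substitute these estimates into (12), whose left side is at least $U_J^++\eta(J+1)$. $\square$

The lemma says that one step can draw on only three further blocks. Centering adds the term $2\sigma\alpha(J+3)^2$, but it also discounts everything collected earlier by the factor $1-\sigma$.

## 4. Lower bounds

**Theorem 4.1.** *Let $n\ge5$, $K\ge1$ and $\alpha=Km/n$. Let $(x^0,s^0)$ be strictly feasible for $P_n$, with*
$$X^0s^0\le K\mu^0e\qquad\text{and}\qquad|\ln g^0|\le\sqrt n.\tag{14}$$
*Then every sequence of $N\le1/(200\alpha)$ $K$-admissible steps from this point satisfies*
$$\sum_{k=0}^{N-1}\Big|\ln\frac{g^{k+1}}{g^k}\Big|\le31N\sqrt\alpha .$$

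**Proof.** Let $N\ge1$. We first assume that $|\ln g^k|\le2\sqrt n$ for all $k$, and remove this assumption at the end.

Let $\sigma_k\in[0,\frac12]$ and $\eta_k$ be the quantities $\sigma$ and $\eta$ for the step from iterate $k$ to iterate $k+1$. Define $A_0=4$, $\beta_0=0$ and
$$A_{k+1}=4+(1-\tfrac12\sigma_k)A_k,\qquad \beta_{k+1}=(1-\sigma_k)\beta_k+\eta_k,\qquad J_k=11N-3k.\tag{15}$$
For $0\le k\le N$ we have $\beta_k\ge0$ and
$$4\le A_k\le4(k+1)\le8N\le J_k.\tag{16}$$
Also $J_0m\le11n/200\le n-1$, so all the blocks used below exist.

We claim that, for $0\le k\le N$,
$$U_J^k+\beta_kJ\le2\alpha(J+A_k)^2\qquad\text{for all integers }0\le J\le J_k.\tag{17}$$
For $k=0$, this follows from (14), which gives $u_i^0\le\alpha i$.

Suppose that (17) holds for some $k<N$. By (13), (16) and (17), the next step satisfies
$$\frac1{J_k}\sum_{i=1}^{J_k}v_i\le\frac{U^k_{J_k}}{J_k}+\alpha J_k\le9\alpha J_k\le99\alpha N\le\frac12 .$$
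The $v_i$ are nondecreasing, so the mean over any shorter initial range is also at most $\frac12$. Thus Lemma 3.4 applies to every $J\le J_{k+1}$. Put $y=J+3\le J_k$, and use (17) at the index $y$. We obtain
$$\begin{aligned}U_J^{k+1}+\beta_{k+1}J&\le2\alpha\big[(1-\sigma_k)(y+A_k)^2+\sigma_ky^2+\tfrac12y\big]\\&=2\alpha\big[y^2+2(1-\sigma_k)yA_k+(1-\sigma_k)A_k^2+\tfrac12y\big]\\&\le2\alpha\big[\big(y+(1-\tfrac12\sigma_k)A_k\big)^2+\tfrac12y\big]\\&\le2\alpha\big(y+1+(1-\tfrac12\sigma_k)A_k\big)^2\\&=2\alpha(J+A_{k+1})^2 .\end{aligned}$$
This proves (17).

Now take $J=\lceil A_k\rceil$, which is allowed by (16). Since $U^k_J\ge0$ and $A_k\ge4$,
$$\beta_k\le8\alpha\lceil A_k\rceil\le10\alpha A_k .$$
Summing the two recursions in (15) gives
$$\sum_{k<N}\eta_k=\beta_N+\sum_{k<N}\sigma_k\beta_k,\qquad A_N+\sum_{k<N}\sigma_kA_k=8N+8-A_N\le12N .$$
Hence $\sum_{k<N}\eta_k\le120\alpha N$. By (10) and the Cauchy–Schwarz inequality,
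$$\sum_{k<N}\Big|\ln\frac{g^{k+1}}{g^k}\Big|\le\Big(8N\sum_{k<N}\eta_k\Big)^{1/2}\le N\sqrt{960\,\alpha}\le31N\sqrt\alpha .$$

Finally, suppose that some iterate has $|\ln g^k|>2\sqrt n$. Stop the polygonal path of the iterates at the first point where $|\ln g|=2\sqrt n$. By Lemma 2.2, the result is a sequence of at most $N$ $K$-admissible steps, to which the estimate just proved applies. By (14), $\ln g$ has changed by at least $\sqrt n$ along it. Thus
$$\sqrt n\le31N\sqrt\alpha\le\frac{31}{200\sqrt\alpha},$$
contradicting $\alpha\ge6/n$. $\square$

Our main result follows.

**Theorem 4.2.** *Let $n\ge5$ and $0<\varepsilon<1$. Start on $P_n$ from the central point with $Xs=e/n$, and take $N$ steps (1) satisfying (A1) and (A2).*

(i) *If $g^N\le\varepsilon g^0$, then*
$$N\ge\min\left\{\frac1{31}\sqrt{\frac nm}\,\ln\frac1\varepsilon,\ \frac n{200\,m}\right\}.$$

(ii) *More generally, allow $0\le\theta_k\le\bar\theta$, and let the $k$th step use the right-hand side $\gamma_k\mu^kc^k-X^ks^k$, where $c^k$ is any vector with $e^{\rm T}c^k=n$ and $c^k\le\bar c\,e$. Then the same bound holds with $m$ replaced by $Km$, where $K=\bar c\,\max\{1,\bar\theta-1\}$.*

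**Proof.** Part (i) is the case $K=1$ of part (ii). The starting point exists by Lemma 2.3(iv) and satisfies (14). The steps are $K$-admissible by Lemma 2.1. If $N\le1/(200\alpha)$, Theorem 4.1 gives $\ln(1/\varepsilon)\le31N\sqrt\alpha$. $\square$

The first term of the minimum in (i) is the smaller one when $\ln(1/\varepsilon)\le\frac17\sqrt{n/m}$. On the other hand, the predictor–corrector algorithm satisfies (A1) and (A2). From a central point of any monotone LCP, it reduces the gap by a factor $\varepsilon\le\frac12$ in $O(\sqrt n\,\ln(1/\varepsilon))$ steps [11, 18]. In this range of $\varepsilon$, its worst-case bound is therefore within a factor $O(\sqrt{\log n})$ of the best that any choice of parameters under (A2) can attain.

The theorem also limits how soon fast local convergence can help. The problem $P_n$ has a strictly complementary solution, so the quadratic convergence theorem of [18] applies to it. Yet every rule satisfying (A1) and (A2) has
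$$g^k\ge g^0\exp\big(-31k\sqrt{m/n}\big)\qquad\text{for all }k\le n/(200m).$$

Theorem 3.3 can be applied to other directions too. Every step $(\Delta x,\Delta s)$ between strictly feasible points solves a Newton system with some right-hand side, namely $S\Delta x+X\Delta s$. In the next result we assume only an upper bound on this vector. This permits, for example, the direction of Ai and Zhang [1], which gives separate step lengths to the positive and negative parts of $\gamma\mu e-Xs$.

**Theorem 4.3.** *Let $n\ge5$ and $K\ge1$. Let $(x^k,s^k)$, $0\le k\le N$, be strictly feasible for $P_n$, with a starting point satisfying (14). Suppose that every step satisfies*
$$g^+\le g\qquad\text{and}\qquad S(x^+-x)+X(s^+-s)\le K\mu e .$$
*If $g^N\le g^0/2$, then $N>\big(n/(256Km)\big)^{1/3}$.*

**Proof.** Shortening a step preserves the hypotheses, so we may assume that $g^N=g^0/2$. Then Theorem 3.3 applies to every step. Suppose, to the contrary, that $\alpha N^3\le1/256$. In particular, $3Nm\le n-1$. Put
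$$J_k=3N-2k,\qquad V_k=(g^k/g^0)\,U^k_{J_k}.$$

Consider step $k$. Let $J=J_{k+1}$, so that $N\le J\le3N-2$, and let $\kappa=2g/(g+g^+)\le\frac43$. The hypothesis says that $Xs^++Sx^+\le2Xs+K\mu e$, and therefore
$$v_i\le\kappa u_i+\alpha i.\tag{18}$$
The inequality $2\kappa-1\le g/g^+$ is equivalent to $(g-g^+)^2\ge0$. Hence
$$2\kappa U_{J+1}-U_J=(2\kappa-1)U_{J+1}+u_{J+1}\le(g/g^+)\,U_{J+2}.$$
The right side of (12) is thus at most $(g/g^+)U_{J+2}+\alpha(J+1)(J+3)$. Multiplying (12) by $g^+/g^0\in[\frac12,1]$ gives
$$V_{k+1}+\eta_k\sum_{i=1}^{J+1}(1-v_i)\le V_k+9\alpha N^2.\tag{19}$$

By (14), $V_0\le6\alpha N^2$. The second term on the left of (19) is nonnegative, so $V_k\le15\alpha N^3$ and $U^k_{J_k}\le30\alpha N^3$ for all $k$. Then (18) gives
$$\sum_{i=1}^{J+1}v_i\le45\alpha N^3<1,$$
so the sum in (19) is at least $J\ge N$. Adding (19) over all steps, we find
$$N\sum_{k<N}\eta_k\le15\alpha N^3\le\frac{15}{256}<0.06 .$$
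But (10) and the Cauchy–Schwarz inequality give $N\sum_{k<N}\eta_k\ge(\ln2)^2/8>0.06$, a contradiction. $\square$

## 5. Concluding remarks

We have shown that, up to a factor $O(\sqrt{\log n})$, the $\sqrt n$ in the complexity of the primal–dual method is a property of the Newton step with bounded step length. It remains when every requirement of centrality is dropped.

The result has limits. Theorem 4.2 counts the steps needed to reduce the gap, and its bound stops growing at order $n/\log n$. It is not a bound of the form $\Omega(\sqrt n\,L)$ with $L$ the bit length of the data, and it does not concern procedures that round an iterate to an exact solution. It does not cover different primal and dual step lengths, negative parameters, or unbounded step lengths. Higher-order steps are covered only when they satisfy (5) or the hypotheses of Theorem 4.3. We do not know whether the factor $\sqrt{\log n}$ can be removed, or whether the exponent $\frac13$ in Theorem 4.3 can be raised.

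Some restriction on the steps is unavoidable. Every step is $n$-admissible, including one that goes almost all the way to a solution. The following observation shows that the dependence on $K$ of the rate in Theorem 4.1 is of the right order for all $K\ge2$.

**Proposition 5.1.** *For any LCP with skew-symmetric $M$, a step between two points of the central path is $K$-admissible whenever $|\ln(g^+/g)|\le\sqrt{8(K-1)/n}$.*

**Proof.** Put $\ell=\ln(g^+/g)$. By the arithmetic–geometric mean inequality, each component of $Xs^++Sx^+$ is at least $2\sqrt{gg^+}/n$. By (4), the components sum to $g+g^+$. Hence each component on the left of (5) is at most
$$1-\frac{1-1/n}{\cosh(\ell/2)}\le\frac1n+\frac{\ell^2}8\le\frac Kn .$$
Thus (5) holds with $\tau=1$. $\square$
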